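\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\MB}{\mathrm{MB}}
\newcommand{\VR}{\mathrm{VR}}
\DeclareMathOperator{\tr}{Tr}
\newcommand{\Hs}{\textbf{(H-)}}
\newcommand{\Hv}{\textbf{(H$\boldsymbol{\sigma}$)}}
\newcommand{\Hw}{\textbf{(H{\scriptsize WQC})}}
\newcommand{\Hp}{\textbf{(H{\scriptsize P\L})}}
\newcommand{\Hr}{\textbf{(H{\scriptsize RSI})}}

\title{One Proof for the Continuous- and Discrete-time Rates\\
of Stochastic Gradient Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Orvieto and Lucchi proved five convergence bounds for diffusion models of
mini-batch SGD and SVRG on non-convex objectives, and five matching bounds for
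the algorithms. We derive all ten from one pair of scalar inequalities. The
algorithms satisfy this pair by the descent lemma. The diffusions, observed on a
fine grid, satisfy it up to a vanishing error, so they need no analysis of their
own and It\^o's formula is never used. An elementary matrix inequality shows that
the models are well posed. Lipschitz gradients suffice throughout, where the
original argument asks for three derivatives.
\end{abstract}

\section{Introduction}

Let $f=\frac1N\sum_{i=1}^N f_i$ be an average of smooth, possibly non-convex
functions on $\R^d$, with a global minimizer $x^\star$. Two standard methods for
minimizing $f$ are mini-batch stochastic gradient descent (SGD) and its
variance-reduced version SVRG~\cite{JZ}. Building on~\cite{LTE}, Orvieto and
Lucchi~\cite{OL} modeled both by stochastic differential equations. Their main
result is that the models and the algorithms obey matching non-asymptotic
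bounds. It consists of Thms.~1--4 and E.1--E.4 of~\cite{OL}, which are collected
in Tb.~3 there.

Their proof has three parts. The models are shown to be well posed through a
theorem on square roots of $\mathcal C^2$ matrix fields. Five Lyapunov
computations are then carried out with It\^o's and Dynkin's formulas and a trace
estimate for the Hessian term. Finally, five analogous computations are carried
out for the algorithms. The later treatments known to us~\cite{FDD,MFA,MTB,Wal}
also obtain their continuous-time rates from It\^o's formula.

We replace the first part by a few lines of linear algebra and merge the other
two. What makes the merger possible is that every rate is an \emph{upper} bound
on an \emph{expectation}. For such a bound, the descent lemma and the second
moment of the noise are enough. The paper proceeds as follows.
\begin{enumerate}
\item Sec.~\ref{sec:models} recalls the models and shows that they are well
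posed whenever the gradients are Lipschitz.
\item Sec.~\ref{sec:rates} states the two inequalities shared by the models and
the algorithms. The continuous-time rates (Sec.~\ref{sec:ct}) and the
discrete-time rates (Sec.~\ref{sec:dt}) are two readings of the same sums.
\item Sec.~\ref{sec:insights} explains the factors of two that separate the two
lists, and recovers the time-change result of~\cite{OL}.
\end{enumerate}
The appendix contains the complete proofs. From stochastic calculus they use
only the basic properties of the It\^o integral and the existence theorem for
Lipschitz equations, both stated in App.~\ref{app:facts}.

\section{Stochastic gradient methods and their models}
\label{sec:models}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm
of a matrix. Starting from $x_0\in\R^d$, both algorithms iterate
\[
x_{k+1}=x_k-\eta_k\hat g_k,\qquad \eta_k=h\psi_k,
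\]
where $h>0$ and the $\psi_k\in(0,1]$ are deterministic. Given the past,
$\hat g_k$ has mean $\nabla f(x_k)$. To describe its covariance, let $M(x)$ be
the $d\times N$ matrix with columns $(\nabla f_i(x)-\nabla f(x))/\sqrt N$.

\paragraph{i) Mini-batch estimator.} Here $\hat g_k$ is the average of
$\nabla f_i(x_k)$ over $b_k$ independent uniform indices. Its conditional
covariance is $\Sigma_\MB(x_k)/b_k$, with $\Sigma_\MB(x)=M(x)M(x)^\top$.

\paragraph{ii) Variance-reduced estimator.} Here
$\hat g_k=\nabla f_i(x_k)-\nabla f_i(y)+\nabla f(y)$ for one uniform index $i$
and a pivot $y$. Its conditional covariance is $\Sigma_\VR(x_k,y)$, with
\[
\Sigma_\VR(x,y)=(M(x)-M(y))(M(x)-M(y))^\top .
\]
As in the rates of~\cite{OL}, we take $\psi_k=b_k=1$ and use Option~II
of~\cite{JZ}. The run is divided into epochs of $m$ steps, and the pivot is the
first point of the current epoch. When an epoch ends, the iterate jumps to a
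uniformly chosen one of the $m$ points from which a step was taken.

\subsection{The perturbed gradient flows}

Let $\psi:\R_+\to(0,1]$ and $b:\R_+\to[1,\infty)$ be continuous, and let $B$ be
a $d$-dimensional Brownian motion. Write $\sigma_\MB,\sigma_\VR$ for the
positive semidefinite square roots of $\Sigma_\MB,\Sigma_\VR$. The models start
at $X(0)=x_0$ and solve
\begin{align}
dX(t)&=-\psi(t)\nabla f(X(t))\,dt
 +\psi(t)\sqrt{h/b(t)}\,\sigma_\MB(X(t))\,dB(t),\tag{MB-PGF}\\
dX(t)&=-\nabla f(X(t))\,dt+\sqrt h\,\sigma_\VR(X(t),X(jT))\,dB(t).\tag{VR-PGF}
\end{align}
The second equation, for which $\psi=b=1$, holds on each epoch
$jT\le t<(j+1)T$. At time $(j+1)T$ the process jumps to its value at an
independent uniform time of that epoch.

\subsection{Existence and uniqueness}

We make a single regularity assumption.

\medskip
\noindent\Hs\quad Each $f_i$ is differentiable and $\nabla f_i$ is $L$-Lipschitz.

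\begin{lemma}\label{lem:exist}
Assume \Hs. Then $\sigma_\MB$ and $\sigma_\VR$ are $\sqrt2L$-Lipschitz in each
argument. Both models have a unique strong solution, which is bounded in $L^2$
on bounded time intervals.
\end{lemma}
\begin{proof}
The map $x\mapsto M(x)$ is Lipschitz, and so is $M\mapsto(MM^\top)^{1/2}$. See
App.~\ref{app:exist}.
\end{proof}

\paragraph{Earlier work (well-posedness).} In~\cite{OL} the $f_i$ are
$\mathcal C^3$ with bounded third derivatives, and the Lipschitz property is
drawn from~\cite[Thm.~5.2.3]{SV}. In~\cite{FDD,MFA} it is a hypothesis. Wu et
al.~\cite{Wu} use a Lipschitz rectangular factor, similar to $M$, as the
volatility itself. The passage from such a factor to the principal square root
is the inequality of Araki and Yamagami~\cite{AY}; see also Kittaneh~\cite{Kit}.
We reproduce a known short proof of it.

\section{Matching rates from two inequalities}
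\label{sec:rates}

The analysis involves four functions:
\begin{align*}
F(x)&=f(x)-f(x^\star), & G(x)&=\|\nabla f(x)\|^2,\\
D(x)&=\tfrac12\|x-x^\star\|^2, & P(x)&=\langle\nabla f(x),x-x^\star\rangle .
\end{align*}
In this notation the hypotheses of~\cite{OL} read as follows, with $\tau,\mu>0$.

\medskip
\noindent
\begin{tabular}{@{}ll}
\Hw & $P\ge\tau F$ (weak quasi-convexity).\\
\Hp & $G\ge2\mu F$ (Polyak--\L ojasiewicz inequality).\\
\Hr & $P\ge\mu D$ (restricted secant inequality).\\
\Hv & The spectral norm of $\Sigma_\MB(x)$ is at most $\sigma_*^2$ for all $x$.
\end{tabular}
\medskip

Let $x_0,\dots,x_n$ be either the iterates of an algorithm or the samples
$x_k=X(kt/n)$ of a model on $[0,t]$. With variance reduction we look at one
epoch at a time: $x_0$ is then its (random) pivot and $x_n$ is the value just
before the jump. Write $F_k=\E F(x_k)$, and define $G_k,D_k,P_k$ likewise. Let
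$S_k$ be $\E\tr\Sigma_\MB(x_k)$ or $\E\tr\Sigma_\VR(x_k,x_0)$, according to the
estimator. The two settings differ only in the following parameters, where
$I_k=[k\delta,(k+1)\delta]$.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lcccc}
\toprule
& step bound $\delta$ & step $\eta_k\le\delta$ & noise weight $w_k$
& error $\varepsilon$\\
\midrule
Algorithm & $h$ & $h\psi_k$ & $\frac{h^2}{2}\psi_k^2/b_k$ & $0$\\
Sampled model & $t/n$ & $\int_{I_k}\psi$ & $\frac h2\int_{I_k}\psi^2/b$
& $C\delta^{3/2}$\\
\bottomrule
\end{tabular}
\end{center}

\begin{lemma}\label{lem:two}
Assume \Hs. Put $\theta=1-L\delta/2$ and $v_k=w_kS_k+\varepsilon$. There is a
constant $C\ge0$, independent of $n$, such that in both settings and for all
$k<n$,
\begin{align}
F_{k+1}&\le F_k-\theta\eta_kG_k+Lv_k,\tag{F}\label{F}\\
D_{k+1}&\le D_k-\eta_kP_k+\tfrac12\eta_k^2G_k+v_k.\tag{D}\label{D}
\end{align}
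For the models, $\E F(X(s))$, $\E G(X(s))$ and $\E D(X(s))$ are continuous on
$[0,t]$.
\end{lemma}
\begin{proof}
For a gradient step with centered noise this is the descent lemma. An increment
of the model is such a step up to $O(\delta^{3/2})$ in $L^2$. See
App.~\ref{app:two}.
\end{proof}

The accumulated error $n\varepsilon=Ct\sqrt\delta$ tends to zero as the grid is
refined with $t$ and $h$ fixed. Hence $C$, which may depend on $t$, appears in
none of the results.

\subsection{Continuous-time rates}
\label{sec:ct}

Define
\[
\varphi(t)=\int_0^t\psi(s)\,ds,\qquad
\nu(s)=\frac{h\,d\,\sigma_*^2\,\psi(s)^2}{2\,b(s)} .
\]
For $t>0$, let $\tilde t$ be independent of $X$, with density
$\psi/\varphi(t)$ on $[0,t]$. The next four theorems are Thms.~1--4
of~\cite{OL}, with the same constants and without the $\mathcal C^3$ hypothesis.

\begin{theorem}\label{thm:smooth}
Under \Hs\ and \Hv, the solution of MB-PGF satisfies
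\[
\E G(X(\tilde t))\le\frac1{\varphi(t)}\Big(F(x_0)+L\int_0^t\nu(s)\,ds\Big).
\]
\end{theorem}
\begin{proof}
Sum \eqref{F}. See App.~\ref{app:mb}.
\end{proof}

\begin{theorem}\label{thm:wqc}
Under \Hs, \Hv\ and \Hw, the solution of MB-PGF satisfies
\begin{align}
\E F(X(\tilde t))&\le\frac1{\tau\varphi(t)}
 \Big(D(x_0)+\int_0^t\nu(s)\,ds\Big),\tag{W1}\\
\E F(X(t))&\le\frac1{\tau\varphi(t)}
 \Big(D(x_0)+\int_0^t(1+\tau L\varphi(s))\,\nu(s)\,ds\Big).\tag{W2}
\end{align}
\end{theorem}
\begin{proof}
Sum \eqref{D}. For (W2), compare the last value with the average by means
of~\eqref{F}. See App.~\ref{app:mb}.
\end{proof}

\begin{theorem}\label{thm:pl}
Under \Hs, \Hv\ and \Hp, the solution of MB-PGF satisfies
\[
\E F(X(t))\le e^{-2\mu\varphi(t)}F(x_0)
 +L\int_0^te^{-2\mu(\varphi(t)-\varphi(s))}\nu(s)\,ds .
\]
\end{theorem}
\begin{proof}
Iterate \eqref{F}. See App.~\ref{app:mb}.
\end{proof}

\begin{theorem}\label{thm:vr}
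Under \Hs\ and \Hr, with $\mu>2hL^2$, the solution of VR-PGF satisfies
\[
\E D(X(jT))\le\rho(T)^jD(x_0),\qquad
\rho(T)=\frac{1+2hL^2T}{T(\mu-2hL^2)} .
\]
\end{theorem}
\begin{proof}
Sum \eqref{D} over one epoch. See App.~\ref{app:vr}.
\end{proof}

\paragraph{Earlier work (diffusions).} Fontaine, De Bortoli and
Durmus~\cite{FDD} sharpen some rates of~\cite{OL} for polynomially decaying
steps. They argue with Dynkin's formula and then adapt the argument to discrete
time. In the convex case, Maulen, Fadili and Attouch~\cite{MFA} dispense with
second derivatives through an inequality version of It\^o's formula, and Moucer,
Taylor and Bach~\cite{MTB} combine It\^o calculus with a semidefinite search for
Lyapunov functions. Closest in aim is Walton~\cite{Wal}, who also avoids doing
the analysis twice. He transfers bounds from the diffusion to the algorithm, for
general drifts. That direction requires $\mathcal C^3$ coefficients and moment
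bounds, and it adds a term with an unspecified constant, so it does not give the
bounds considered here. Freezing the drift on a fine grid is the classical
consistency estimate for the Euler scheme~\cite{KP}. We apply it to the solution
itself, and need no convergence theorem for the scheme.

\subsection{Discrete-time rates}
\label{sec:dt}

Define $\Phi_k=\sum_{i<k}\eta_i$ and $\nu_k=d\sigma_*^2\eta_k^2/(2b_k)$. For
$n\ge1$, let $\tilde k$ be independent of the iterates and equal to $k<n$ with
probability $\eta_k/\Phi_n$. From now on, sums and products without limits run
over $0\le k<n$.

\begin{theorem}\label{thm:dt}
Assume \Hs. Under \Hv, mini-batch SGD satisfies rows (a)--(d) of
Tb.~\ref{tb:dt}. SVRG satisfies row (e).
\end{theorem}
\begin{proof}
Take $\delta=h$ and $\varepsilon=0$ in the sums that prove
Thms.~\ref{thm:smooth}--\ref{thm:vr}. See Apps.~\ref{app:mb} and~\ref{app:vr}.
\end{proof}

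\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.9}
\begin{tabular}{llll}
\toprule
& Class & Step size & Bound\\
\midrule
(a) & any & $hL\le1$ &
$\E G(x_{\tilde k})\le\frac{2}{\Phi_n}\big(F(x_0)+L\sum\nu_k\big)$\\
(b) & \Hw & $hL\le\tau/2$ &
$\E F(x_{\tilde k})\le\frac{2}{\tau\Phi_n}\big(D(x_0)+\sum\nu_k\big)$\\
(c) & \Hw & $hL\le2-1/\tau$ &
$\E F(x_n)\le\frac{1}{\tau\Phi_n}
 \big(D(x_0)+\sum(1+\tau L\Phi_{k+1})\nu_k\big)$\\
(d) & \Hp & $hL\le1$ &
$\E F(x_n)\le F(x_0)\prod(1-\mu\eta_k)
 +L\sum\nu_k\prod_{k<\ell<n}(1-\mu\eta_\ell)$\\
(e) & \Hr & $2hL^2<\mu$ &
$\E D(x_{jm})\le\rho(mh)^jD(x_0)$\\
\bottomrule
\end{tabular}
\caption{The discrete-time rates. Our $\Phi_k$ is $h\varphi_k$ in the notation
of~\cite{OL}. In (d) it is understood that $\mu\le L$, which is automatic unless
$f$ is constant.}
\label{tb:dt}
\end{table}

\paragraph{On the printed statements.} A few misprints in~\cite{OL} have been
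corrected above.
\begin{itemize}
\item The two variance-reduced bounds are printed as equalities, with the
positivity of the denominator left implicit. For (e) we prove the version in
their tables, which is stronger than the one with $3hL^2$ in their Thm.~E.4.
\item The law of $\tilde k$ is normalized as in their proof of Thm.~E.1.
\item In (c) they print $1+\tau L\Phi_{k+1}/h$ in place of $1+\tau L\Phi_{k+1}$.
Row (c) implies that version when $h\le1$, and that version can fail when $h>1$.
Indeed, take $f_{1,2}(x)=x^2/8\pm x$ on $\R$, so that $L=1/4$, $\tau=2$ and
$\sigma_*=1$. With $x_0=0$, $\eta_0=h=4$ and $b_0=1$ we get $F(x_1)=2$, whereas
the printed bound equals $3/2$.
\end{itemize}

\paragraph{Earlier work (algorithms).} For the algorithms, \eqref{F} and
\eqref{D} are standard, and so are the ways of summing them. See~\cite{GL} for
(a), \cite{HMR,GSL} for (b), and \cite{KNS,BCN} for (d). The argument for (e),
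including the second-moment bound, is that of~\cite{JZ} as adapted
in~\cite{OL}. Our summation by parts for (c) is a rearrangement of the energy
$\tau\Phi F+D$ of~\cite{OL}, which lets us reuse the sum from (b). We claim no
novelty for these steps. Our contribution is to show, through
Lemmas~\ref{lem:exist} and~\ref{lem:two}, that they already prove the
continuous-time theorems with their exact constants.

\section{Insights provided by the common proof}
\label{sec:insights}

\subsection{Where the factors of two come from}

Rows (a), (b) and (d) are each worse than their continuous-time counterparts by
a factor of two. In the common bounds of App.~\ref{app:mb}, the relevant
coefficients are
\[
1-L\delta/2,\qquad \tau-L\delta,\qquad 2\mu(1-L\delta/2).
\]
As $\delta\to0$ they become $1$, $\tau$ and $2\mu$. At the largest step allowed
in each row they are exactly half as large. The two lists are therefore the two
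ends of one family of inequalities. This gives a precise form to the algebraic
analogy discussed in~\cite[App.~A.2]{OL}.

\subsection{Time stretching}

The steps of a sampled model add up to $\varphi(t)$, which is why $\varphi$ acts
as the clock in every rate. The statement at the level of processes is Thm.~5
of~\cite{OL}, deduced there from {\O}ksendal's time-change formula. The rates do
not depend on it, and we include the standard direct argument for completeness.

\begin{proposition}\label{prop:time}
Let $dX=-\psi\nabla f(X)\,dt+\psi\sqrt{h/b}\,\sigma\,dB$, where $\sigma$ is
progressively measurable and $\E\int_0^t\|\sigma\|^2ds<\infty$ for all $t$. Put
$\alpha=\varphi^{-1}$ and $Y=X\circ\alpha$. There is a Brownian motion $W$ on
$[0,\varphi(\infty))$ such that
\[
dY(u)=-\nabla f(Y(u))\,du
 +\sqrt{h\,\psi(\alpha(u))/b(\alpha(u))}\;\sigma(\alpha(u))\,dW(u).
\]
\end{proposition}
\begin{proof}
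Take $W(u)=\int_0^{\alpha(u)}\sqrt\psi\,dB$. See App.~\ref{app:time}.
\end{proof}

\section{Conclusion}

The ten rates of~\cite{OL} follow from two one-step inequalities and five short
summations, each performed once. The proof uses no It\^o or Dynkin formula, no
Hessian, no regularity theorem for matrix square roots, and no theory of delay
equations. It also removes the $\mathcal C^3$ hypothesis on the losses, the
differentiability of the schedules, and the monotonicity of the learning rate.
We have not examined whether momentum methods admit an equally short treatment.

\begin{thebibliography}{99}
\small
\bibitem{AY} H.~Araki and S.~Yamagami. An inequality for Hilbert--Schmidt norm.
\emph{Commun. Math. Phys.}, 81:89--96, 1981.
\bibitem{BCN} L.~Bottou, F.~E.~Curtis and J.~Nocedal. Optimization methods for
large-scale machine learning. \emph{SIAM Review}, 60:223--311, 2018.
\bibitem{FDD} X.~Fontaine, V.~De~Bortoli and A.~Durmus. Convergence rates and
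approximation results for SGD and its continuous-time counterpart. \emph{COLT},
2021. arXiv:2004.04193.
\bibitem{GL} S.~Ghadimi and G.~Lan. Stochastic first- and zeroth-order methods
for nonconvex stochastic programming. \emph{SIAM J. Optim.}, 23:2341--2368, 2013.
\bibitem{GSL} R.~M.~Gower, O.~Sebbouh and N.~Loizou. SGD for structured
nonconvex functions: learning rates, minibatching and interpolation.
\emph{AISTATS}, 2021. arXiv:2006.10311.
\bibitem{HMR} M.~Hardt, T.~Ma and B.~Recht. Gradient descent learns linear
dynamical systems. \emph{JMLR}, 19, 2018.
\bibitem{JZ} R.~Johnson and T.~Zhang. Accelerating stochastic gradient descent
using predictive variance reduction. \emph{NIPS}, 2013.
\bibitem{KS} I.~Karatzas and S.~E.~Shreve. \emph{Brownian Motion and Stochastic
Calculus}. Springer, 2nd edition, 1991.
\bibitem{KNS} H.~Karimi, J.~Nutini and M.~Schmidt. Linear convergence of
gradient and proximal-gradient methods under the Polyak--\L ojasiewicz
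condition. \emph{ECML PKDD}, 2016.
\bibitem{Kit} F.~Kittaneh. Inequalities for the Schatten $p$-norm. III.
\emph{Commun. Math. Phys.}, 104:307--310, 1986.
\bibitem{KP} P.~E.~Kloeden and E.~Platen. \emph{Numerical Solution of Stochastic
Differential Equations}. Springer, 1992.
\bibitem{LTE} Q.~Li, C.~Tai and W.~E. Stochastic modified equations and adaptive
stochastic gradient algorithms. \emph{ICML}, 2017.
\bibitem{MFA} R.~Maulen~S., J.~Fadili and H.~Attouch. An SDE perspective on
stochastic convex optimization. arXiv:2207.02750, 2022.
\bibitem{MTB} C.~Moucer, A.~Taylor and F.~Bach. A systematic approach to
Lyapunov analyses of continuous-time models in convex optimization.
arXiv:2205.12772, 2022.
\bibitem{OL} A.~Orvieto and A.~Lucchi. Continuous-time models for stochastic
optimization algorithms. \emph{NeurIPS}, 2019. arXiv:1810.02565.
\bibitem{SV} D.~W.~Stroock and S.~R.~S.~Varadhan. \emph{Multidimensional
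Diffusion Processes}. Springer, 1979.
\bibitem{Wal} N.~Walton. A rate transfer method: convergence rates in stochastic
gradient descent via stochastic calculus. arXiv:2610.18739, 2026.
\bibitem{Wu} J.~Wu, W.~Hu, H.~Xiong, J.~Huan, V.~Braverman and Z.~Zhu. On the
noisy gradient descent that generalizes as SGD. arXiv:1906.07405, 2019.
\end{thebibliography}

\appendix
\section*{Appendix}

\section{Standard facts}
\label{app:facts}

\paragraph{Descent lemma.} Under \Hs, integrating $\nabla f$ along a segment
gives
\begin{equation}\label{eq:descent}
F(y)\le F(x)+\langle\nabla f(x),y-x\rangle+\tfrac L2\|y-x\|^2 .
\end{equation}
Taking $y=x-\nabla f(x)/L$ and using $F(y)\ge0$ gives $G\le2LF$. In particular,
\Hp\ forces $\mu\le L$ unless $f$ is constant.

\paragraph{It\^o integral \cite[Sec.~3.2]{KS}.} Let $K$ be a progressively
measurable matrix process with $\E\int_r^s\|K\|^2du<\infty$. Then
$\int_r^sK\,dB$ has mean zero given the past at time $r$, and it satisfies the
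isometry $\E\|\int_r^sK\,dB\|^2=\E\int_r^s\|K\|^2du$.

\paragraph{Lipschitz equations \cite[Thms.~5.2.5 and 5.2.9]{KS}.} Suppose that
the coefficients of a stochastic differential equation are measurable, and are
Lipschitz and of linear growth in the state, uniformly in time. Suppose that the
initial value is in $L^2$ and independent of $B$. Then there is a unique strong
solution. It has continuous paths and is bounded in $L^2$ on bounded intervals.

\section{Well-posedness of MB-PGF and VR-PGF}
\label{app:exist}

\begin{proof}[Proof of Lemma~\ref{lem:exist}]
Let $H,H'$ be symmetric matrices with orthonormal eigenbases $(p_i),(p_j')$ and
eigenvalues $(a_i),(a_j')$, and write $|H|=(H^2)^{1/2}$. Computing matrix entries
between the two bases,
\[
\big\||H|-|H'|\big\|^2=\sum_{i,j}(|a_i|-|a_j'|)^2\langle p_i,p_j'\rangle^2
\le\sum_{i,j}(a_i-a_j')^2\langle p_i,p_j'\rangle^2=\|H-H'\|^2 .
\]
If $H=\left(\begin{smallmatrix}0&A\\A^\top&0\end{smallmatrix}\right)$, the upper
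left block of $|H|$ is $(AA^\top)^{1/2}$. For $d\times N$ matrices $A,A'$ we
thus obtain the Araki--Yamagami inequality
\[
\|(AA^\top)^{1/2}-(A'A'^\top)^{1/2}\|\le\sqrt2\,\|A-A'\| .
\]
Since centering does not increase a mean square,
\[
\|M(x)-M(x')\|^2\le\frac1N\sum_{i=1}^N\|\nabla f_i(x)-\nabla f_i(x')\|^2
\le L^2\|x-x'\|^2 .
\]
Taking $A=M(x)$ or $A=M(x)-M(y)$ proves the Lipschitz bounds, and linear growth
follows from them.

The existence theorem now applies to MB-PGF. For VR-PGF, apply it on each epoch
to the pair formed by $X$ and its constant pivot. The next pivot is again in
$L^2$ and independent of the future increments of $B$, so the construction
continues.
\end{proof}

\section{Convergence proofs}

\subsection{The two inequalities}
\label{app:two}

\begin{proof}[Proof of Lemma~\ref{lem:two}]
Let $y=x-\eta\nabla f(x)+\zeta$, where $x,\zeta\in L^2$, $\E[\zeta\mid x]=0$ and
$0<\eta\le\delta$. Then $\E\|y-x\|^2=\eta^2\E G(x)+\E\|\zeta\|^2$. By
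\eqref{eq:descent} for $F$, and by expanding the square for $D$,
\begin{equation}\label{eq:step}
\begin{aligned}
\E F(y)&\le\E F(x)-\theta\eta\,\E G(x)+\tfrac L2\E\|\zeta\|^2,\\
\E D(y)&=\E D(x)-\eta\,\E P(x)+\tfrac12\eta^2\E G(x)+\tfrac12\E\|\zeta\|^2 .
\end{aligned}
\end{equation}

\underline{Algorithms.} The step from $x_k$ to $x_{k+1}$ has this form, with
$\zeta=\eta_k(\nabla f(x_k)-\hat g_k)$ and $\frac12\E\|\zeta\|^2=w_kS_k$.

\underline{Models.} All implied constants below are independent of $n$ and $k$.
By Lemma~\ref{lem:exist}, the drift and the volatility are bounded in $L^2$ on
$[0,t]$. The triangle inequality and the isometry then give
\begin{equation}\label{eq:holder}
\|X(s)-X(r)\|_{L^2}=O(|s-r|^{1/2}).
\end{equation}
Let $\zeta_k$ be the stochastic integral of the model over $I_k$. Then
\eqref{eq:step} applies to $y_k=x_k-\eta_k\nabla f(x_k)+\zeta_k$, and by
\eqref{eq:holder},
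\begin{equation}\label{eq:close}
\|x_{k+1}-y_k\|_{L^2}
=\Big\|\int_{I_k}\psi(s)\big(\nabla f(x_k)-\nabla f(X(s))\big)ds\Big\|_{L^2}
=O(\delta^{3/2}).
\end{equation}
Let $Q$ be any of $F$, $G$, $D$, $\tr\Sigma_\MB$, $\tr\Sigma_\VR$. The first has
a Lipschitz gradient and the others are squares of Lipschitz functions, so
\[
|Q(z)-Q(z')|=O\big((1+\|z\|+\|z'\|)\,\|z-z'\|\big).
\]
By Cauchy--Schwarz, $Z\mapsto\E Q(Z)$ is Lipschitz on bounded subsets of $L^2$.
Together with \eqref{eq:holder}, this gives the stated continuity and, through
the isometry, $\frac12\E\|\zeta_k\|^2=w_kS_k+O(\delta^{3/2})$. Together with
\eqref{eq:close}, it shows that replacing $y_k$ by $x_{k+1}$ in \eqref{eq:step}
costs $O(\delta^{3/2})$. For $C$ large enough, $\varepsilon$ absorbs both errors.
\end{proof}

Summing \eqref{D} and dropping $D_n\ge0$ gives
\begin{equation}\label{eq:sum}
\sum\eta_kP_k\le D_0+\sum\big(\tfrac12\eta_k^2G_k+v_k\big).
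\end{equation}

\subsection{Analysis of the mini-batch methods}
\label{app:mb}

\begin{proof}[Proof of Thms.~\ref{thm:smooth}--\ref{thm:pl} and of rows (a)--(d)]
By \Hv\ we have $S_k\le d\sigma_*^2$, so we may enlarge $v_k$ to
$d\sigma_*^2w_k+\varepsilon$. In both settings put $\Phi_k=\sum_{i<k}\eta_i$.

Summing \eqref{F} and dropping $F_n\ge0$ gives
\begin{equation}\tag{R1}\label{R1}
\theta\sum\eta_kG_k\le F_0+L\sum v_k .
\end{equation}
Under \Hw, inserting $P_k\ge\tau F_k$ and $G_k\le2LF_k$ in \eqref{eq:sum} gives
\begin{equation}\tag{R2}\label{R2}
(\tau-L\delta)\sum\eta_kF_k\le D_0+\sum v_k .
\end{equation}
For the last point, write
$\tau\Phi_nF_n=\tau\sum\eta_kF_k+\tau\sum\Phi_{k+1}(F_{k+1}-F_k)$. Bound the
first sum by \Hw\ and \eqref{eq:sum}, and the second by \eqref{F} and
$\Phi_{k+1}\ge\eta_k$. Provided $\theta\ge0$, this gives
\begin{equation}\tag{R3}\label{R3}
\tau\Phi_nF_n\le D_0+\sum(1+\tau L\Phi_{k+1})v_k
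 +\big(\tfrac12-\tau\theta\big)\sum\eta_k^2G_k .
\end{equation}
Under \Hp, let $0\le\lambda\le\min(2\mu\theta,1/\delta)$. Then \eqref{F} gives
$F_{k+1}\le(1-\lambda\eta_k)F_k+Lv_k$ with $1-\lambda\eta_k\ge0$. Hence
\begin{equation}\tag{R4}\label{R4}
F_n\le F_0\prod(1-\lambda\eta_k)+L\sum v_k\prod_{k<\ell<n}(1-\lambda\eta_\ell).
\end{equation}

\underline{Algorithms.} Here $\delta=h$ and $v_k=\nu_k$. The step-size
conditions of rows (a), (b) and (c) say that $\theta\ge\frac12$,
$\tau-L\delta\ge\frac\tau2$ and $\tau\theta\ge\frac12$, respectively. These rows
therefore follow from \eqref{R1}, \eqref{R2} and \eqref{R3}. Row (d) is
\eqref{R4} with $\lambda=\mu$, which is allowed because $\theta\ge\frac12$ and
$\mu\le L\le1/h$.

\underline{Models.} Here $\Phi_k=\varphi(k\delta)$ and
$v_k=\int_{I_k}\nu+\varepsilon$. In \eqref{R4} take $\lambda=2\mu\theta$, which
is allowed for large $n$, and use $1-u\le e^{-u}$. Now let $n\to\infty$. Then
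$\delta\to0$, $\theta\to1$, $n\varepsilon\to0$ and
$\sum\eta_k^2G_k=O(\delta)$. The remaining sums are Riemann sums of continuous
functions. In particular, for $Q\in\{F,G\}$,
\[
\sum\eta_kQ_k\longrightarrow\int_0^t\psi(s)\,\E Q(X(s))\,ds
=\varphi(t)\,\E Q(X(\tilde t)).
\]
The limits of \eqref{R1}--\eqref{R4} are Thm.~\ref{thm:smooth}, (W1), (W2) and
Thm.~\ref{thm:pl}, in this order.
\end{proof}

\subsection{Analysis of the variance-reduced methods}
\label{app:vr}

\begin{proof}[Proof of Thm.~\ref{thm:vr} and of row (e)]
The vectors $u_i(x)=\nabla f_i(x)-\nabla f_i(x^\star)$ have average
$\nabla f(x)$ and satisfy $\|u_i(x)\|^2\le2L^2D(x)$. The estimator at $x$ with
pivot $y$ is $u_i(x)-(u_i(y)-\nabla f(y))$. Since
$\|p-q\|^2\le2\|p\|^2+2\|q\|^2$ and centering does not increase a mean square,
its second moment satisfies
\[
G(x)+\tr\Sigma_\VR(x,y)\le4L^2\big(D(x)+D(y)\big).
\]
Consider an epoch of length $T=n\delta$, with $\delta\le h$. Here
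$\eta_k=\delta$ and $w_k=h\delta/2$, so
\[
\tfrac12\eta_k^2G_k+v_k\le\tfrac{h\delta}2(G_k+S_k)+\varepsilon
\le2hL^2\delta\,(D_k+D_0)+\varepsilon .
\]
Inserting this and $P_k\ge\mu D_k$ in \eqref{eq:sum} gives
\begin{equation}\tag{R5}\label{R5}
(\mu-2hL^2)\,T\cdot\frac1n\sum D_k\le(1+2hL^2T)\,D_0+n\varepsilon .
\end{equation}
For SVRG we have $n=m$, $T=mh$ and $\varepsilon=0$, and $\frac1n\sum D_k$ is the
expectation of $D$ at the next pivot. For VR-PGF, let $n\to\infty$. Then
$n\varepsilon\to0$, and $\frac1n\sum D_k$ tends to the time average of
$\E D(X(s))$ over the epoch, which is again the expectation of $D$ at the next
pivot. In both cases this expectation is at most $\rho(T)D_0$. Induction over
the epochs finishes the proof.
\end{proof}

\section{Time stretching}
\label{app:time}

\begin{proof}[Proof of Prop.~\ref{prop:time}]
The process $W(u)=\int_0^{\alpha(u)}\sqrt\psi\,dB$ is continuous and has a
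deterministic integrand. For $u<u'$, the increment $W(u')-W(u)$ is therefore
centered Gaussian with covariance $(u'-u)$ times the identity, and it is
independent of the past at time $\alpha(u)$. So $W$ is a Brownian motion for the
time-changed filtration. The identity
\[
\int_0^{\alpha(u)}K(s)\sqrt{\psi(s)}\,dB(s)=\int_0^uK(\alpha(r))\,dW(r)
\]
holds for adapted step processes $K$ by the definition of $W$. It extends to all
square-integrable progressively measurable $K$ by density, because both sides
are linear in $K$ with second moment $\E\int_0^{\alpha(u)}\|K\|^2\psi\,ds$. Apply
it to $K=\sqrt{h\psi/b}\,\sigma$, and substitute $r=\varphi(s)$ in the drift
integral.
\end{proof}

\end{document}
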